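\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Risk}{\mathcal{E}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\hG}{\widehat\Gamma}
\newcommand{\tG}{\widetilde\Gamma}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{How Many Centers Does Zero-Shot Linear Prediction Need\\ under Covariate Mismatch?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
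Centers that record different subsets of $d$ features can jointly build a linear predictor for a new center that has no data. The guarantee of \citet{AK26} requires every pair of its features to have been recorded together somewhere, which can take order $d^2$ centers. We study how far this requirement can be relaxed. We assume that the centers share one distribution, with invertible second-moment matrix, and draw their feature sets independently from one law. The loss is the excess risk relative to $\E Y^2$, capped at one. When $K$ centers know their local moments exactly, the worst-case minimax risk is of order $\min\{1,d/K\}$. A one-shot procedure attains it with no bound on the condition number or on the size of the feature sets. Estimating the local moments adds a term proportional to their mean entropy loss. When each feature is recorded independently with probability $\tau\in[2/d,1/2]$, we prove lower bounds for all predictors, linear or not. For $\tau\asymp d^{-\alpha}$ and a small fixed target risk, the optimal number of centers is of order $d^{2\alpha}\log d$ if $\alpha<1/2$, and of order $d$ if $\alpha\ge1/2$. Covering all pairs is thus order-optimal for $\alpha<1/2$ and polynomially wasteful for $\alpha>1/2$.
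\end{abstract}

\section{Introduction}

Hospitals that study the same outcome seldom measure the same variables. \citet{AK26} call this \emph{covariate mismatch} and show that it allows zero-shot generalization. The federation assembles a second-moment matrix entry by entry, and a new center obtains its linear predictor by cropping this matrix to its own features. This plug-in predictor is consistent provided that each pair of those features is recorded jointly by some training center.

This condition concerns the number and diversity of the centers, and larger local samples do not help to meet it. It also looks unavoidable, since the covariance of a pair that nobody records is not identified. With strongly collinear features, a small error in one such entry can ruin the predictor. We ask how many centers are really needed when the new center's feature set is drawn like those of the training centers.

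\textbf{Our Contributions.} The results assume a common distribution with invertible second moments and i.i.d.\ feature sets, and use the capped loss of Section~\ref{sec:background}.
\begin{itemize}
\item \textbf{The minimax rate in the number of centers.} In Section~\ref{sec:method}, we construct a one-shot predictor whose risk, with exact local moments, is at most $Cd/K$ for every data distribution and every law of the feature sets. The constant is absolute and the rate is optimal in the worst case. In comparison, pairwise coverage can fail with probability of order $\min\{1,d^2/K\}$. The upper bound extends to estimated moments with an additive term.
\item \textbf{Lower bounds in the Bernoulli model.} In Section~\ref{sec:lower}, we treat the typical-case model of \citet{AK26}, with density $\tau\in[2/d,1/2]$. The rate $\min\{1,d/K\}$ is sharp there for all $K\le\tau^{-2}$. When $d\tau^2$ is large, the minimax risk remains bounded away from zero until $K$ is of order $\tau^{-2}\log(d\tau^2)$. Both bounds use collinear Gaussian features and allow unlimited local data and nonlinear predictors.
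\item \textbf{A transition at $\sqrt d$ features per center.} For $\tau\asymp d^{-\alpha}$ and a small fixed target risk, the upper and lower bounds match for every $\alpha\in[0,1]$. For $\alpha<1/2$, no method saves more than a constant factor in centers over the plug-in. For $\alpha>1/2$, ours needs fewer centers than pairwise coverage by a factor of at least order $d^{2\alpha-1}$.
\end{itemize}

\textbf{Related Work.}
Plug-in regression with missing covariates was analyzed by \citet{LW12}. The finite-sample zero-shot bound of \citet{AK26} is $O(\sqrt{d^2/(\pi n)})$, where $n$ is the total sample size and $\pi$ is the smallest co-observation probability of a pair of target features. It is void as soon as one pair is uncovered. \citet{RB26} obtain minimax rates for the regression coefficients under blockwise missingness and eigenvalue bounds. Their rates also require each pair to be seen jointly, in labeled or unlabeled data. Never-observed covariances have been studied under low-rank models \citep{BY14,CZA22} and sparse graphical models \citep{VDA19}. We impose neither structure.

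The closest earlier results concern distribution-free matrix prediction. For a positive semidefinite matrix with bounded diagonal, a linear or nearly linear number of observed entries suffices to predict a typical new entry \citep{SS05,SST10,HKS12,Chr14}. The error there is additive and entrywise, and turning it into a guarantee for regression requires a lower bound on the eigenvalues. We predict a whole block, of arbitrary size, in \emph{relative} error.

We borrow several tools: John's ellipsoid and its dual weights \citep{John48,Todd16}, information projections and Gaussian iterative proportional scaling \citep{Csi75,SK86}, and online-to-batch conversion \citep{CCG04}. Adding a matrix inside a log-determinant to bound its range is an idea used by \citet{Chr14}, who adds the identity. Our new step is to \emph{learn} the added matrix, and to prove that it is small enough to be subtracted at a new center.

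\textbf{Notations.} We write $[d]=\{1,\dots,d\}$, $A_S$ for the principal submatrix indexed by $S$, and $\|u\|_A^2=u^\top Au$. In sums and products, a matrix indexed by a subset is padded with zeros when needed. The letters $c,C$ denote positive absolute constants that may change between occurrences. For $A,B\succ0$ of size $q$, the entropy loss is
\[
D(A\|B)=\Tr(B^{-1}A)-\log\det(B^{-1}A)-q=2\,\mathrm{KL}\big(\N(0,A)\,\|\,\N(0,B)\big).
\]

\section{Background}\label{sec:background}

Let $Z=(Y,X_1,\dots,X_d)$, with coordinates indexed by $0,1,\dots,d$. Center $k$ records the outcome and the features in $\obs(k)\subseteq[d]$, that is, the coordinates $O_k=\{0\}\cup\obs(k)$. Centers $1,\dots,K$ hold data. Center $K+1$ holds none, labeled or unlabeled. We write $O=O_{K+1}$.

\begin{assumption}[Homogeneity]\label{ass:hom}
All centers sample from the same law $P$ of $Z$, independently of the patterns. The matrix $\Gamma=\E[ZZ^\top]$ is finite and invertible.
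\end{assumption}

\begin{assumption}[Random patterns]\label{ass:iid}
The sets $\obs(1),\dots,\obs(K+1)$ are i.i.d.\ with law $\mu$.
\end{assumption}

Both assumptions are in force throughout. No linear model is assumed, and $\mu$ is arbitrary unless stated otherwise.

\subsection{Zero-shot minimax risk}

Let $R(f)=\E[(Y-f(X_{\obs(K+1)}))^2]$, where the expectation is over a test point only. Let $R_\star$ be its minimum over linear $f$. We use the loss
\[
\ell(f)=\min\Big\{1,\ \frac{(R(f)-R_\star)_+}{\E Y^2}\Big\}.
\]
The cap can only make lower bounds stronger. For upper bounds, it is harmless under the bounded-outcome assumption of \citet{AK26}. If $|Y|\le m$ and $T_m$ denotes truncation to $[-m,m]$, then $R(T_mf)\le\min\{R(f),4m^2\}$, so
\begin{equation}\label{eq:trunc}
R(T_mf)-R_\star\le4m^2\ell(f).
\end{equation}

To isolate the role of $K$, we give a procedure the law $\mu$, all $K+1$ patterns, and the exact laws of $Z_{O_1},\dots,Z_{O_K}$. It may be randomized and may return any measurable $\widehat f$. The minimax risk is
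\[
\Risk_K(\mu)=\inf_{\widehat f}\ \sup_P\ \E\,\ell(\widehat f),
\]
where $P$ satisfies Assumption~\ref{ass:hom} and is fixed before the patterns are drawn. A procedure can simulate local samples, so a lower bound on $\Risk_K$ holds for all local sample sizes.

\subsection{Plug-in methods}

A pair $\{j,j'\}$, with $j=j'$ allowed, is \emph{covered} if it is contained in $\obs(k)$ for some $k\le K$. The new center is covered if all its pairs are. In that case, the plug-in predictor computed from exact local moments has zero loss.

\begin{proposition}[Cost of coverage]\label{prop:cover}
For $d\ge2$ and $K\ge1$,
\[
\frac1e\cdot\frac{\binom d2}{\binom d2+K}\ \le\ \sup_\mu\,\Pb(\text{the new center is not covered})\ \le\ \frac{d(d+1)}{2(K+1)} .
\]
\end{proposition}

The proof is in Appendix~\ref{app:cover}. The next section replaces $d^2$ by $d$ for the prediction risk.

\section{Envelope-then-Project}\label{sec:method}

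Each training center sends an estimate $\hG_k$ of $\Gamma_{O_k}$. For the analysis only, $\hG_{K+1}$ denotes the estimate that the new center would have sent.

\begin{assumption}[Local estimates]\label{ass:est}
The pairs $(O_k,\hG_k)_{k\le K+1}$ are i.i.d., $\hG_k\succ0$, and $\delta:=\E\,D(\Gamma_{O_k}\|\hG_k)$ is finite.
\end{assumption}

Exact local moments correspond to $\delta=0$. We take $K\ge2$ and split the centers at $h=\lfloor K/2\rfloor$.

\subsection{The envelope}

Let $J=O_1\cup\dots\cup O_h$. The \emph{envelope} of the first $h$ centers is the matrix indexed by $J$ defined by
\begin{equation}\label{eq:env}
H=\arg\max\big\{\log\det Q:\ Q\succ0,\ \ Q_{O_k}\preceq\hG_k\ \text{for all }k\le h\big\}.
\end{equation}
Geometrically, $\{v:\|v\|_H\le1\}$ is the centered ellipsoid of least volume that contains the unit ellipsoids of these centers.

\begin{lemma}\label{lem:env}
Under Assumptions~\ref{ass:hom}--\ref{ass:est},
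\begin{enumerate}
\item[(i)] $\Pb\big(O\subseteq J\text{ and }H_O\preceq2\hG_{K+1}\big)\ge1-\dfrac{2(d+1)}{h+1}$;
\item[(ii)] $\E\,\Tr(H^{-1}\Gamma_J)\le2(d+1)+2h\delta$.
\end{enumerate}
\end{lemma}

The envelope need not be close to $\Gamma_J$. It serves as a level of artificial noise. By (ii), when $\delta=0$ it is large enough for $\Gamma_J+H$ to lie within divergence $O(d)$ of the known matrix $H$, whatever the conditioning of $\Gamma$. By (i), it is small enough at a typical new center to be subtracted at a constant cost in relative error.

\subsection{Projections and prediction}

Set $Q_0=H$. For $t=1,\dots,K-h$, let $T_t=O_{h+t}\cap J$ and $A_t=(\hG_{h+t})_{T_t}+H_{T_t}$, and update
\begin{equation}\label{eq:ips}
Q_t^{-1}=Q_{t-1}^{-1}+A_t^{-1}-\big((Q_{t-1})_{T_t}\big)^{-1}.
\end{equation}
This is one step of iterative proportional scaling. It replaces the marginal of $\N(0,Q_{t-1})$ on $T_t$ by $\N(0,A_t)$ and keeps the conditional law of the other coordinates. In particular, $Q_t\succ0$.

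Draw $\hat t$ uniformly from $\{0,\dots,K-h-1\}$ and set $\tG=Q_{\hat t}-H$. The new center uses
\[
\widehat f(x)=x^\top\widehat\theta,\qquad
\widehat\theta=\big(\tG_{\obs(K+1)}\big)^{-1}\tG_{\obs(K+1),0},
\]
with $\widehat\theta=0$ if $O\not\subseteq J$ or if the inverse does not exist. Its relative error in Frobenius norm is
\[
\eta=\big\|\Gamma_O^{-1/2}\,\tG_O\,\Gamma_O^{-1/2}-I\big\|_{\mathrm F},
\]
with $\eta=\infty$ if $O\not\subseteq J$.

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumptions~\ref{ass:hom}--\ref{ass:est}, for every $P$, every $\mu$ and every $K\ge2$,
\[
\E\,\ell(\widehat f)\ \le\ \E\min\Big\{1,\frac{R(\widehat f)-R_\star}{R_\star}\Big\}\ \le\ 4\,\E\min\{1,\eta^2\}\ \le\ C\Big(\frac dK+\delta\Big).
\]
\end{theorem}

\begin{corollary}[Minimax rate]\label{cor:minimax}
For all $d,K\ge1$,
\[
c\min\{1,d/K\}\ \le\ \sup_\mu\Risk_K(\mu)\ \le\ C\min\{1,d/K\}.
\]
\end{corollary}

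These results are proved in Appendix~\ref{app:upper}. When $|Y|\le m$, \eqref{eq:trunc} gives the uncapped bound $\E[R(T_m\widehat f)-R_\star]\le Cm^2(d/K+\delta)$. With exact local moments, a center thus plays the part that one observation plays in the usual rate $d/n$ of linear regression. This holds even when almost every pair is uncovered.

\begin{remark}[Finite local samples]\label{rem:finite}
Let $\hG_k$ be the empirical second-moment matrix of $N$ observations. If $Z$ is centered Gaussian, $|\obs(k)|\le s$ almost surely and $N\ge2(s+2)$, then $\delta\le2(s+2)^2/N$. For any $P$ satisfying Assumption~\ref{ass:hom}, $\limsup_{N\to\infty}\E\,\ell(\widehat f)\le Cd/K$, where $\widehat f=0$ if some $\hG_k$ is singular.
\end{remark}

\begin{remark}[Federated implementation]
Each center sends one matrix, once. Problem \eqref{eq:env} is convex and \eqref{eq:ips} is explicit. The procedure has no tuning parameter and does not use $\mu$. Unlike the plug-in method, it needs the centers' matrices separately, and not only their sum.
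\end{remark}

\section{Typical-Case Analysis}\label{sec:lower}

The lower bound in Corollary~\ref{cor:minimax} uses features that no training center records. We now show that the difficulty persists when features are recorded often and only their joint behavior is unknown.

\textbf{Bernoulli observation model.} As in \citet{AK26}, each center records each feature independently with probability $\tau$. We call this law $\mu_\tau$ and assume $2/d\le\tau\le1/2$ throughout the section. A given pair of distinct features is uncovered with probability
\[
p=(1-\tau^2)^K .
\]

\subsection{Sparse patterns}

\begin{theorem}\label{thm:sparse}
For $2/d\le\tau\le1/2$ and $K\ge1$,
\[
\Risk_K(\mu_\tau)\ \ge\ c\,\frac{p\,d\tau^2}{d\tau^2+1-p}.
\]
In particular, $c\min\{1,d/K\}\le\Risk_K(\mu_\tau)\le C\min\{1,d/K\}$ whenever $K\le\tau^{-2}$. The lower bounds hold with $P$ restricted to centered Gaussian laws.
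\end{theorem}

In the construction, features come in blocks that share a large nuisance term, so only differences within a block are informative. The noise in a block has unknown correlations, of rank slightly larger than the number of block-mates with which a feature has been recorded. Exact knowledge of the covered correlations then leaves the other ones uncertain.

\subsection{Dense patterns}

For $K\gg\tau^{-2}$, almost every pair is covered, and one might expect the remaining pairs to have little effect. The next result shows that a polynomially small fraction of uncovered pairs can cause a constant loss.

\begin{theorem}\label{thm:dense}
Let $2/d\le\tau\le1/2$. If $d\tau^2\ge C$ and $p\ge(d\tau^2)^{-1/15}$, then $\Risk_K(\mu_\tau)\ge c$. This holds with $P$ restricted to centered Gaussian laws.
\end{theorem}

The construction is a noisy version of threshold secret sharing \citep{Sha79}. The features are matched in pairs, and each pair holds one share of $Y$. A few shares are clean, and the others are too noisy to be useful. Only the covariance of a pair reveals which kind it holds. With constant probability, the new center has just enough clean shares to recover $Y$, but too few of them are known to be clean. The proof also shows that the test point does not reveal the others, which is needed to rule out nonlinear predictors.

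\subsection{Comparison of methods}

Let $K_\varepsilon=\min\{K\ge1:\Risk_K(\mu_\tau)\le\varepsilon\}$.

\begin{corollary}[Number of centers]\label{cor:centers}
There is an absolute $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and $2/d\le\tau\le1/2$,
\[
\frac c{\tau^2}\log\Big(1+\frac{d\tau^2}\varepsilon\Big)\ \le\ K_\varepsilon\ \le\ C\min\Big\{\frac d\varepsilon,\ \frac1{\tau^2}\log\frac{d\tau}\varepsilon\Big\}.
\]
The first term of the minimum is attained by envelope-then-project and the second by the plug-in. In particular, for fixed $\varepsilon\le\varepsilon_0$ and $\tau\asymp d^{-\alpha}$ in this range, as $d\to\infty$,
\[
K_\varepsilon\asymp
\begin{cases}
d^{2\alpha}\log d,&0\le\alpha<1/2,\\
d,&1/2\le\alpha\le1.
\end{cases}
\]
\end{corollary}

The results of this section are proved in Appendix~\ref{app:lower}. The two sides agree up to a constant when $d\tau^2/\varepsilon$ is bounded, and when it exceeds a fixed positive power of $d$. In between, they differ by a factor $O(\log d)$.

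\textbf{Takeaway.} The new center has at least two features with probability at least $1/2$, so it is uncovered with probability at least $p/2\ge(1-K\tau^2)/2$. Covering it with probability $3/4$ therefore takes at least $1/(2\tau^2)$ centers. For $\alpha>1/2$, this exceeds the optimum by a factor of order $d^{2\alpha-1}$. For $\alpha<1/2$, the plug-in already uses the optimal number of centers up to a constant, logarithm included.

\section{Discussion}

With i.i.d.\ patterns and exact local moments, the number of centers needed for zero-shot linear prediction is linear in the dimension in the worst case. In the Bernoulli model, the comparison with pairwise coverage changes when centers record about $\sqrt d$ features.

Three questions are left open. We have not closed the logarithmic gap of Corollary~\ref{cor:centers} when $d\tau^2/\varepsilon$ diverges more slowly than every power of $d$. We do not claim that the term $\delta$ is optimal, since the procedure does not try to average local estimation errors. Finally, the instances of Section~\ref{sec:lower} are strongly collinear, so faster rates may be possible in the Bernoulli model under a bound on the condition number.

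\clearpage
\appendix
\begin{center}{\Large\bf Supplementary Materials}\end{center}

\section{Proof of Section~\ref{sec:background}}\label{app:cover}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
Among the $K+1$ centers, one that is not covered by the others is the only one to record some pair. There are at most $d(d+1)/2$ such centers, and exchangeability gives the upper bound.

For the lower bound, let $q=\binom d2$. Put mass $1/(q+K)$ on each two-element set and the remaining mass on the empty set. The new center is uncovered with probability at least $\frac q{q+K}(1-\frac1{q+K})^K\ge\frac q{e(q+K)}$.
\end{proof}

\section{Proofs of Section~\ref{sec:method}}\label{app:upper}

\textbf{Prior results.} Let $\phi(x)=x-1-\log x\ge0$. Then $D(A\|B)$ is the sum of $\phi$ over the eigenvalues of $B^{-1}A$. In particular, for $A,B\succ0$ of size $q$,
\begin{equation}\label{eq:logdet}
\log\det A+\log\det B\le\Tr(AB)-q .
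\end{equation}
By the data-processing inequality, $D(A\|B)$ does not increase when we pass to principal submatrices, or add the same positive semidefinite matrix to $A$ and $B$. We also use the mean of an inverse Wishart matrix \citep[Section~3.2]{Mui82}. If $W$ is a $q\times N$ matrix with independent $\N(0,1)$ entries and $N\ge q+2$, then
\begin{equation}\label{eq:wishart}
\E(WW^\top)^{-1}=I/(N-q-1).
\end{equation}

\textbf{Duality for the envelope.} The feasible set of \eqref{eq:env} is bounded, since each diagonal entry is constrained. Small multiples of the identity are strictly feasible. The objective is strictly concave and tends to $-\infty$ at singular matrices. Hence the maximizer exists and is unique, and the Karush--Kuhn--Tucker conditions hold: there are $\Lambda_k\succeq0$, indexed by $O_k$, with
\begin{equation}\label{eq:kkt}
H^{-1}=\sum_k\Lambda_k,\qquad\Lambda_k\hG_k=\Lambda_kH_{O_k}.
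\end{equation}
The weights $w_k=\Tr(\Lambda_k\hG_k)=\Tr(\Lambda_kH)$ are nonnegative and sum to $|J|\le d+1$.

\begin{proof}[Proof of Lemma~\ref{lem:env}(i)]
We count leave-one-out failures through dual weights, as is done for support vector machines \citep{VC00}. In this proof only, $J,H,\Lambda_k,w_k$ refer to the $h+1$ centers $1,\dots,h,K+1$. Fix one of them, $k$, with $w_k<1$. Let $J'$ and $H'$ be the index set and the envelope of the other $h$. We claim that
\begin{equation}\label{eq:loo}
J'=J\qquad\text{and}\qquad H'_{O_k}\preceq\hG_k/(1-w_k).
\end{equation}

\textbf{Step 1: removing $k$ increases the determinant only slightly.} The matrix $S=H^{1/2}\Lambda_kH^{1/2}\succeq0$ has trace $w_k<1$. Thus $\sum_{l\ne k}\Lambda_l=H^{-1}-\Lambda_k\succ0$, which forces $J'=J$. Feasibility of $H'$ gives
\[
\Tr\big((H^{-1}-\Lambda_k)H'\big)\le\sum_{l\ne k}\Tr(\Lambda_l\hG_l)=|J|-w_k.
\]
Moreover, $\det(H^{-1}-\Lambda_k)=\det(I-S)/\det H\ge(1-w_k)/\det H$. By \eqref{eq:logdet},
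\[
\log\det H'-\log\det H\le-w_k-\log(1-w_k)=\phi(1-w_k).
\]

\textbf{Step 2: a violated constraint forces a large increase.} Suppose that $v$ is supported on $O_k$, with $v^\top\hG_kv=1$ and $L:=v^\top H'v>1$. Then $v^\top Hv\le1$. Since $H$ satisfies the constraints that define $H'$, \eqref{eq:kkt} applied to $H'$ gives $\Tr(H'^{-1}H)\le|J|$. Let $a=1-1/L$. The rank-one update $H'^{-1}+avv^\top$ has determinant $(1+aL)/\det H'=L/\det H'$. Applying \eqref{eq:logdet} to this matrix and to $H$ yields
\[
\log\det H'-\log\det H\ge\log L-a=\phi(1/L).
\]
As $\phi$ is strictly decreasing on $(0,1]$, the two steps give $1/L\ge1-w_k$. This proves \eqref{eq:loo}.

\textbf{Step 3: exchangeability.} At most $2(d+1)$ centers have $w_k>1/2$. Every other center satisfies $O_k\subseteq J'$ and $H'_{O_k}\preceq2\hG_k$. The $h+1$ centers are exchangeable and the envelope is a symmetric function of its inputs. Hence this property fails for center $K+1$ with probability at most $2(d+1)/(h+1)$.
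\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:env}(ii)]
Let $M_k=\hG_k^{1/2}\Lambda_k\hG_k^{1/2}$ and $N_k=\hG_k^{-1/2}\Gamma_{O_k}\hG_k^{-1/2}$. By \eqref{eq:kkt}, $M_k$ has the same nonzero eigenvalues as $H^{1/2}\Lambda_kH^{1/2}\preceq I$. So $0\preceq M_k\preceq I$. Apply \eqref{eq:logdet} to $I-M_k/2$ and $N_k$, and use $-\log(1-x/2)\le x$ on $[0,1]$:
\[
\tfrac12\Tr(M_kN_k)\le D(\Gamma_{O_k}\|\hG_k)-\log\det(I-M_k/2)\le D(\Gamma_{O_k}\|\hG_k)+w_k .
\]
Since $\Tr(H^{-1}\Gamma_J)=\sum_{k\le h}\Tr(M_kN_k)$, summing and taking expectations concludes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{Step 1: telescoping.} Let $G=\Gamma_J+H$. Then
\[
D(G\|Q_0)=\Tr(H^{-1}\Gamma_J)-\log\det(I+H^{-1}\Gamma_J)\le\Tr(H^{-1}\Gamma_J).
\]
The ratio of the densities of $\N(0,Q_t)$ and $\N(0,Q_{t-1})$ equals the ratio of their marginal densities on $T_t$. Integrating its logarithm against $\N(0,G)$ gives
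\[
D(G\|Q_{t-1})-D(G\|Q_t)=D\big(G_{T_t}\|(Q_{t-1})_{T_t}\big)-D(G_{T_t}\|A_t).
\]
By data processing, $D(G_{T_t}\|A_t)\le D(\Gamma_{O_{h+t}}\|\hG_{h+t})$. Summing over $t$ and using Lemma~\ref{lem:env}(ii),
\[
\sum_{t=1}^{K-h}\E\,D\big(G_{T_t}\|(Q_{t-1})_{T_t}\big)\le2(d+1)+2h\delta+(K-h)\delta .
\]
The patterns $O_{h+t}$ and $O$ have the same law, and both are independent of $(J,H,Q_{t-1})$. Write $Q=Q_{\hat t}$ and $\Delta=D(G_{O\cap J}\|Q_{O\cap J})$. Since $K-h\ge K/2\ge h$, we obtain
\begin{equation}\label{eq:delta}
\E\Delta\le4(d+1)/K+3\delta .
\end{equation}

\textbf{Step 2: removing the envelope.} Let $\mathcal A$ be the event that $O\subseteq J$, $H_O\preceq2\hG_{K+1}$ and $\hG_{K+1}\preceq2\Gamma_O$. If the last condition fails, then $D(\Gamma_O\|\hG_{K+1})\ge\phi(1/2)>1/6$. By Markov's inequality and Lemma~\ref{lem:env}(i),
\[
\Pb(\mathcal A^c)\le4(d+1)/K+6\delta .
\]
On $\mathcal A$, we have $G_O\preceq5\Gamma_O$. Let $x_i$ be the eigenvalues of $G_O^{-1}Q_O$, so that $\Delta=\sum_i\phi(1/x_i)$. Suppose that $\Delta\le1/8$. Then every $x_i\le2$, and
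\[
\phi(1/x_i)=\int_1^{x_i}\frac{u-1}{u^2}\,du\ge\frac{(x_i-1)^2}8 .
\]
Since $\tG_O-\Gamma_O=Q_O-G_O$, it follows that
\[
\eta^2\le25\,\big\|G_O^{-1/2}(Q_O-G_O)G_O^{-1/2}\big\|_{\mathrm F}^2\le200\Delta .
\]
If $\Delta>1/8$, then $200\Delta>1$. So $\min\{1,\eta^2\}\le200\Delta$ on $\mathcal A$, and \eqref{eq:delta} gives
\[
\E\min\{1,\eta^2\}\le804(d+1)/K+606\,\delta .
\]

\textbf{Step 3: prediction.} Suppose that $\eta\le1/2$, so that $\tG_O\succ0$. Let $\theta_\star$ be the best linear coefficient at the new center. Set $v_\star=(1,-\theta_\star)$, $\widehat v=(1,-\widehat\theta)$ and $u=\widehat v-v_\star$. The normal equations give $u^\top\Gamma_Ov_\star=0$ and $u^\top\tG_O\widehat v=0$. Therefore
\[
(1-\eta)\|u\|_{\Gamma_O}^2\le u^\top\tG_Ou=-u^\top(\tG_O-\Gamma_O)v_\star\le\eta\,\|u\|_{\Gamma_O}\|v_\star\|_{\Gamma_O}.
\]
As $\|u\|_{\Gamma_O}^2=R(\widehat f)-R_\star$ and $\|v_\star\|_{\Gamma_O}^2=R_\star$, we get $R(\widehat f)-R_\star\le4\eta^2R_\star$. If $\eta>1/2$, then $4\min\{1,\eta^2\}\ge1$. This proves the second inequality of the theorem. The first follows from $0<R_\star\le\E Y^2$.
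\end{proof}

\textbf{A two-point inequality.} Fix the new pattern and two centered Gaussian laws $P_\pm$ with $\E Y^2=1$. Let $q_\pm$ be the densities of the observed features and $f_\pm$ the regression functions, which are linear. The excess risk of any $f$ under $P_\pm$ is $\int(f-f_\pm)^2q_\pm$. Hence its two losses satisfy
\begin{equation}\label{eq:two}
\ell_+(f)+\ell_-(f)\ge\min\Big\{1,\ \frac12\int(f_+-f_-)^2\min\{q_+,q_-\}\Big\}.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
The upper bound follows from Theorem~\ref{thm:upper} with $\delta=0$ and from $\ell\le1$.

For the lower bound, put mass $1/(d+K)$ on each singleton and the rest on the empty set. Let $X_j=a_jY+\xi_j$, where $Y$ and the $\xi_j$ are independent $\N(0,1)$, with a uniform prior on $a\in\{-1,1\}^d$. With probability at least $d/(e(d+K))$, the new pattern is a singleton $\{j\}$ that no training center records. The procedure then has no information on $a_j$. Under both signs $X_j\sim\N(0,2)$, and $f_\pm(x)=\pm x/2$, so the right side of \eqref{eq:two} equals $1$. Thus $\Risk_K\ge d/(2e(d+K))$.
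\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:finite}]
In the Gaussian case, condition on $O_k$ and let $q=|O_k|\le s+1$. We have
\[
D(\Gamma_{O_k}\|\hG_k)\le D(\Gamma_{O_k}\|\hG_k)+D(\hG_k\|\Gamma_{O_k})=\Tr(\hG_k^{-1}\Gamma_{O_k})+\Tr(\Gamma_{O_k}^{-1}\hG_k)-2q .
\]
By \eqref{eq:wishart}, the right side has mean $q(q+1)/(N-q-1)\le2(s+2)^2/N$.

For general $P$, replace $\hG_k$ by $\Gamma_{O_k}$ whenever it is singular or its entropy loss exceeds $1$. By the law of large numbers and bounded convergence, the modified estimates have $\delta\to0$. They all equal the original ones with probability tending to one. Apply Theorem~\ref{thm:upper} to the modified estimates and use $\ell\le1$.
\end{proof}

\section{Proofs of Section~\ref{sec:lower}}\label{app:lower}

In both theorems we bound the average loss under a prior on $P$ that is independent of the patterns.

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
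\textbf{Step 1: the prior.} Set
\[
b=\Big\lceil\frac1{2d\tau^2}\Big\rceil,\qquad M=\Big\lfloor\frac1{4b^2\tau^2}\Big\rfloor,\qquad\nu=\frac{1-p}{d\tau^2},\qquad r=\lceil4\nu\rceil+1 .
\]
We have $b\tau\le1/2$. This is clear if $b=1$, and otherwise $b\le1/(d\tau^2)$ and $d\tau\ge2$. It follows that $M\ge1$, that $x:=Mb^2\tau^2\in[1/8,1/4]$, and that $2bM\le1/(2b\tau^2)\le d$.

Form $M$ disjoint blocks of $2b$ features. In each block, give $b$ features the sign $a_j=1$ and the others the sign $a_j=-1$. The unknown parameters are independent vectors $g_j$, uniform on the unit sphere of $\R^r$. For $j$ in block $\beta$ and a scale $B>0$, let
\[
X_j=a_jY+g_j^\top\zeta_\beta+\xi_j+BW_\beta,
\]
where $Y,\xi_j,W_\beta\sim\N(0,1)$ and $\zeta_\beta\sim\N(0,I_r)$ are independent. Features outside the blocks are independent $\N(0,B^2)$. Given $g$, this is a nondegenerate centered Gaussian law. The training laws depend on $g$ only through the products $g_j^\top g_l$ over covered pairs of distinct features in a common block.

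\textbf{Step 2: the patterns.} Let $\mathcal F$ be the event that exactly one block meets $\obs(K+1)$ in more than one feature, and that it does so in exactly two features $j,j'$, with $a_j=1$ and $a_{j'}=-1$. A given block contributes two or more features with probability at most $2b^2\tau^2$. Hence
\[
\Pb(\mathcal F)\ge Mb^2\tau^2(1-\tau)^{2b-2}(1-2x)\ge x(1-b\tau)^2(1-2x)\ge1/64 .
\]
Fix a new pattern in $\mathcal F$. The pair $\{j,j'\}$ is uncovered with probability $p$. Conditionally on this, the training patterns remain independent. For $l\notin\{j,j'\}$, each contains $\{j,l\}$ with probability $\tau^2(1-\tau)/(1-\tau^2)\le\tau^2$.

Let $S$ be the set of $l\ne j$ in the block of $j$ such that $\{j,l\}$ is covered. Its conditional mean size is at most $(2b-2)(1-p)\le\nu$. By Markov's inequality, $|S|\le r/2$ with conditional probability at least $1/2$. Let $\mathcal F'$ be the event that $\mathcal F$ holds, $j'\notin S$ and $|S|\le r/2$. Then $\Pb(\mathcal F')\ge p/128$.

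\textbf{Step 3: a reflection.} Fix patterns in $\mathcal F'$. Let $\Pi$ be the orthogonal projection onto $\mathrm{span}(g_l:l\in S)^\perp$. Replacing $g_j$ by $g_j-2\Pi g_j$ preserves the prior and all training laws. Call the original and reflected laws $P_+$ and $P_-$, and let $\rho_\pm$ be the two values of $g_j^\top g_{j'}$. As $g_j$, $g_{j'}$ and $\Pi$ are independent,
\begin{equation}\label{eq:sep}
\E(\rho_+-\rho_-)^2=4\,\E(g_{j'}^\top\Pi g_j)^2=4\,\E\Tr(\Pi)/r^2\ge2/r .
\end{equation}

\textbf{Step 4: the two predictors differ.} Describe the observed features by $U=X_j-X_{j'}$ and by the variables $X_l/B$, for $l\in\obs(K+1)\setminus\{j'\}$. Under $P_\pm$, we have $\E[UY]=2$ and $\E U^2=v_\pm:=8-2\rho_\pm\in[6,10]$.

As $B\to\infty$, the covariance of $Y$ and these coordinates converges to an invertible limit, in which the $X_l/B$ are independent $\N(0,1)$ and independent of $(Y,U)$. The densities and regression functions therefore converge pointwise, the latter to $2u/v_\pm$. Write $\varphi_v$ for the density of $\N(0,v)$. By Fatou's lemma, the lower limit of the right side of \eqref{eq:two} is at least
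\[
\min\Big\{1,\ \frac12\Big(\frac2{v_+}-\frac2{v_-}\Big)^2\int u^2\min\{\varphi_{v_+}(u),\varphi_{v_-}(u)\}\,du\Big\}\ge c(\rho_+-\rho_-)^2 .
\]
A procedure has the same input under $P_+$ and $P_-$. Thus, for each $B$, $\Risk_K$ is at least half the expectation of the right side of \eqref{eq:two} multiplied by $\mathbf 1_{\mathcal F'}$. This quantity does not depend on the procedure. A second use of Fatou's lemma and \eqref{eq:sep} give
\[
\Risk_K(\mu_\tau)\ge c\,\Pb(\mathcal F')/r\ge c\,p/(1+\nu),
\]
which is the first claim.

If $K\le\tau^{-2}$, then $p\ge(3/4)^4$. Also $1-p\le K\tau^2$, so $\nu\le K/d$. This gives the lower bound $c\min\{1,d/K\}$, and the upper bound is Corollary~\ref{cor:minimax}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Set
\[
M=\lfloor d/2\rfloor,\qquad\nu=M\tau^2,\qquad r=\lfloor\nu^{1/7}\rfloor,\qquad\kappa=r/\nu,\qquad\omega=r\sqrt\nu .
\]
Below, $o(1)$ tends to zero as $\nu\to\infty$, uniformly over procedures and over $(d,\tau,K)$ satisfying the hypothesis on $p$. Since $2\nu\le d\tau^2\le3\nu$, this hypothesis implies $p\sqrt r\to\infty$.

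\textbf{Step 1: the prior.} For $i\in[M]$, draw independently $g_i\sim\N(0,I_r)$ and $\sigma_i\in\{1,\omega\}$, with $\Pb(\sigma_i=1)=\kappa$. Call $i$ \emph{clean} if $\sigma_i=1$. Given these parameters and a scale $B>\omega$, let
\begin{gather*}
V_i=Y+g_i^\top U+\sigma_i\xi_i,\\
X_{2i-1}=V_i+\sqrt{B^2-\sigma_i^2}\,W_i,\qquad X_{2i}=-V_i+\sqrt{B^2-\sigma_i^2}\,W_i,
\end{gather*}
where $Y,\xi_i,W_i\sim\N(0,1)$ and $U\sim\N(0,\omega^2I_r)$ are independent. If $d$ is odd, $X_d$ is an independent $\N(0,B^2)$.

This is a nondegenerate centered Gaussian law. The parameter $\sigma_i$ cancels from the variances, so it enters $\Gamma$ only through $\E[X_{2i-1}X_{2i}]$. Call $i$ covered if $\{2i-1,2i\}$ is. Let $\mathcal G$ consist of the patterns, all the $g_i$, the $\sigma_i$ of covered $i$, and the procedure's random seed. The function $\widehat f$ is determined by $\mathcal G$.

Let $S$ be the set of $i$ such that the new center records both $2i-1$ and $2i$. Let $S_1\subseteq S$ be its clean elements and $S_2\subseteq S_1$ those that are also covered. Then $\E|S|=\nu$. The pairs are disjoint, so $|S_1|$ and $|S_2|$ are binomial, with means $r$ and $r(1-p)$. The variance of $|S_1|$ is $r(1-o(1))$, and that of $|S_2|$ is at most $r$. The central limit theorem and Chebyshev's inequality give
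\begin{equation}\label{eq:counts}
\Pb(|S_1|\ge r+\sqrt r)\ge0.158-o(1),\qquad\Pb(|S_2|>r-2)\le\frac r{(pr-2)^2}=o(1).
\end{equation}
All three sets are independent of the $g_i$.

\textbf{Step 2: the best linear predictor is often accurate.} The new center observes $V_i=(X_{2i-1}-X_{2i})/2$ for $i\in S$. Condition on $S_1$, with $q=|S_1|\ge r+\sqrt r$. Let $w$ be the orthogonal projection of the all-ones vector of $\R^{S_1}$ onto $\{a:\sum_ia_ig_i=0\}$. Then
\[
\frac{w^\top V_{S_1}}{\|w\|^2}=Y+\frac{w^\top\xi_{S_1}}{\|w\|^2},\qquad\text{so}\qquad R_\star\le\|w\|^{-2}.
\]
The subspace is uniformly distributed with dimension $q-r$, so $\|w\|^2/q$ has the $\mathrm{Beta}(\frac{q-r}2,\frac r2)$ law. Hence
\[
\E\|w\|^{-2}=\frac{q-2}{q(q-r-2)}\le\frac1{\sqrt r-2}.
\]
By Markov's inequality and \eqref{eq:counts},
\begin{equation}\label{eq:oracle}
\Pb(R_\star\le1/2000)\ge0.158-o(1).
\end{equation}

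\textbf{Step 3: the outcome is nearly independent of what the procedure sees.} Consider the joint law of $(\mathcal G,Y,X_{\obs(K+1)})$, with the uncovered $\sigma_i$ integrated out. We modify it three times, each at a cost $o(1)$ in total variation.

(a) \emph{Only $V_S$ is informative.} The observed features are in linear bijection with $(V_S,W')$. Here $W'$ lists $(X_{2i-1}+X_{2i})/(2B)$ for $i\in S$, and $X_l/B$ for the other observed features. Given the patterns and all parameters, the covariance of $(Y,V_S,W')$ converges as $B\to\infty$ to an invertible limit, in which $W'$ is standard normal and independent of $(Y,V_S)$. By Scheff\'e's lemma and bounded convergence, we may fix $B$, independently of the procedure, so that replacing $W'$ by independent standard normals costs at most $1/\nu$.

(b) \emph{Uncovered clean shares cannot be detected.} Condition on $\mathcal G$, $Y$, $U$ and the $\xi_i$ of covered $i$. The noises $\sigma_i\xi_i$ of the uncovered $i\in S$ are then i.i.d.\ with law $(1-\kappa)\N(0,\omega^2)+\kappa\N(0,1)$. The density ratio of $\N(0,1)$ to $\N(0,\omega^2)$ is at most $\omega$. So the $\chi^2$ divergence of this mixture from $\N(0,\omega^2)$, and hence its Kullback--Leibler divergence, is at most $\kappa^2\omega$. Replacing all these noises by $\omega\xi_i$ has Kullback--Leibler cost at most
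\[
\E|S|\,\kappa^2\omega=r^3/\sqrt\nu=o(1).
\]
By Pinsker's inequality, the cost in total variation is also $o(1)$.

(c) \emph{The covered clean shares are too few.} In the modified model, the noise is $\xi_i$ on $S_2$ and $\omega\xi_i$ on $S\setminus S_2$. By \eqref{eq:counts}, we may restrict to the event $|S_2|\le r-2$, which is determined by $\mathcal G$. Let $u$ be the minimum-norm solution of $g_i^\top u=1$ for $i\in S_2$, with $u=0$ if $S_2$ is empty. Conditionally on $S$ and $S_2$, \eqref{eq:wishart} gives
\[
\E\|u\|^2=\frac{|S_2|}{r-|S_2|-1}\le r,\qquad\E(1-g_i^\top u)^2\le1+r\quad(i\in S\setminus S_2).
\]
Now write
\[
V_i=g_i^\top(U+Yu)+
\begin{cases}
\xi_i,&i\in S_2,\\
\omega\xi_i+Y(1-g_i^\top u),&i\in S\setminus S_2 .
\end{cases}
\]
The outcome acts only by shifting independent Gaussians of variance $\omega^2$. Given $\mathcal G$ and $Y$, generating $V_S$ with $0$ in place of $Y$ therefore has Kullback--Leibler cost at most
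\[
\frac{Y^2}{2\omega^2}\Big(\|u\|^2+\sum_{i\in S\setminus S_2}(1-g_i^\top u)^2\Big).
\]
The expectation of this quantity over the event $|S_2|\le r-2$ is at most $(r+\nu(1+r))/(2r^2\nu)=o(1)$. Pinsker's inequality applies again.

\textbf{Step 4: conclusion.} After the three modifications, $Y\sim\N(0,1)$ is independent of $\mathcal G$ and of the observed features. A standard normal lies in a given interval of length $0.2$ with probability less than $0.08$. So, in the original model,
\[
\Pb\big(|Y-\widehat f(X_{\obs(K+1)})|\le0.1\big)\le0.08+o(1).
\]
Given the parameters, the patterns and the seed, if $R(\widehat f)\le1/1000$, then this event has probability at least $0.9$ by Markov's inequality. Hence $\Pb(R(\widehat f)\le1/1000)\le0.089+o(1)$. Together with \eqref{eq:oracle}, this shows that $\ell(\widehat f)\ge1/2000$ with probability at least $0.06$ once $\nu$ exceeds an absolute constant.
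\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:centers}]
\textbf{Upper bound.} Corollary~\ref{cor:minimax} gives $K_\varepsilon\le Cd/\varepsilon$. The risk of the plug-in is at most the probability that the new center is uncovered. Since $d\tau\ge2$, a union bound shows that this is at most
\[
d\tau(1-\tau)^K+\tfrac12(d\tau)^2p\le(d\tau)^2e^{-K\tau^2}.
\]
So $K_\varepsilon\le C\tau^{-2}\log(d\tau/\varepsilon)$.

\textbf{Lower bound.} Let $c_1\le1$ be a constant valid in the lower bounds of both Theorems~\ref{thm:sparse} and~\ref{thm:dense}, and take $\varepsilon_0=c_1/2$. Put $x=d\tau^2$ and suppose that $\Risk_K(\mu_\tau)\le\varepsilon$. Theorem~\ref{thm:sparse} gives $c_1px\le\varepsilon(x+1-p)$, that is,
\[
\frac1p\ge1+\frac{(c_1-\varepsilon)x}{\varepsilon(1+x)}\ge1+\frac{c_1}4\cdot\frac{\min\{x,1\}}\varepsilon .
\]
By concavity of the logarithm, $\log(1/p)\ge\frac{c_1}4\log(1+\min\{x,1\}/\varepsilon)$.

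If $x$ exceeds the constant of Theorem~\ref{thm:dense}, that theorem also gives $\log(1/p)\ge\frac1{15}\log x$. If $x$ lies between $1$ and that constant, then $\log x\le C\log(1+1/\varepsilon)$. In all cases,
\[
\log(1+x/\varepsilon)\le\log(1+\min\{x,1\}/\varepsilon)+(\log x)_+\le C\log(1/p)\le CK\tau^2,
\]
where the last step uses $\tau\le1/2$. This is the stated lower bound.

Finally, let $\varepsilon$ be fixed and $\tau\asymp d^{-\alpha}$. If $\alpha<1/2$, both logarithms are of order $\log d$. If $\alpha\ge1/2$, then $d\tau^2/\varepsilon$ is bounded, so the lower bound is of order $d/\varepsilon$.
\end{proof}

\end{document}
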